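# OPTIMAL ORDER AND EFFICIENCY FOR ITERATIONS WITH FEW FUNCTION EVALUATIONS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

A simple zero of a real analytic function $f$ is to be computed by an iteration without memory. By Colbrook's proof of the Kung–Traub conjecture, $n$ evaluations give order at most $2^{n-1}$. We show that exponential order requires a fixed proportion of the evaluations to be of $f$ itself. An iteration using $a\ge1$ values of $f$ and $b$ values of derivatives, of any orders and at adaptively chosen real points, has order at most $(4b/a+2)^a$. For fixed $a$ the optimal order is $\Theta(b^a)$.

If $f'$ is the only derivative used, we prove the bound $(2b/a+6)^a$. For fixed $a$ the optimal order is then $(2b/a)^a+O(b^{a-1})$, and compositions of Brent's iterations are asymptotically optimal. We also find the optimal efficiency over all numbers of evaluations, asymptotically as the cost ratio of $f$ to $f'$ tends to infinity, provided that $f'$ is the cheapest derivative and costs at least one arithmetic operation.

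## 1. INTRODUCTION

We study how the optimal order of an iteration for a simple zero of a scalar function $f$ depends on the kind of evaluations it makes. All iterations in this paper are without memory, and all evaluations are at real points.

Kung and Traub [74] constructed iterations of order $2^{n-1}$ with $n$ evaluations and conjectured that the order $p(\varphi)$ of every $n$-evaluation iteration satisfies

$$(1.1)\qquad p(\varphi)\le 2^{n-1}.$$

Kung and Traub [73] proved this for rational iterations with $n=2$, showed that order two requires the second evaluation to be of $f$ or $f'$, and deduced the optimal efficiency for two evaluations. Woźniakowski [76] proved (1.1) for Hermite information and related the problem to Birkhoff interpolation. Further cases are due to Wasilkowski [81]. Colbrook [26] recently proved (1.1) in full, with a smaller bound for evaluations made in non-adaptive groups. Castro Marín [26] obtained a smaller bound when the only derivative is $f'$ and it is evaluated only where $f$ is.

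The bound (1.1) charges the same factor 2 for a value of $f$ and for a value of a derivative. However, the iterations of Kung and Traub use at most one derivative value. At the other extreme, Brent [75] reached order $2b$ with one value of $f$ and $b$ values of $f'$; on the optimality of these iterations see Brent [76] and Meersman [76]. With two values of $f$, composition gives order about $b^2$, while (1.1) allows $2^{b+1}$. We close gaps of this kind.

Let $P(a,b)$ be the optimal order with $a\ge1$ values of $f$ and $b$ values of arbitrary derivatives. Let $P_1(a,b)$ be the optimal order when the only derivative is $f'$. We prove (Theorems 4.1 and 5.1) that

$$(1.2)\qquad \bigl(2\lfloor b/a\rfloor\bigr)^a\le P(a,b)\le (4b/a+2)^a,$$

$$(1.3)\qquad \bigl(2\lfloor b/a\rfloor\bigr)^a\le P_1(a,b)\le (2b/a+6)^a .$$

The lower bounds come from composing Brent's iterations. Our contribution is the upper bounds, which need no regularity of the rules of the iteration.

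For fixed $a$, (1.2) replaces the exponential bound (1.1) by a polynomial of the correct degree, and for first derivatives (1.3) also gives the correct leading coefficient. The bounds are uniform in $a$. For example, if at most a quarter of the $n$ evaluations are of $f$, then (1.2) gives $p(\varphi)\le14^{n/4}<1.94^n$. If only derivatives of order at least $k$ are allowed, the degree falls from $a$ to $\lfloor a/k\rfloor$ (Theorem 4.2).

We do not find the exact values of $P$ or $P_1$, nor the leading coefficient of $P$ for $a\ge2$. When most evaluations are of $f$, (1.1) remains the better bound.

Finally, let $E(f)$ be the optimal efficiency, in the measure of Kung and Traub [73], over iterations with any number of evaluations. Let $c(f^{(k)})$ be the cost of evaluating $f^{(k)}$. Suppose that $1\le c(f')\le c(f^{(k)})$ for all $k\geq1$, and that $R=c(f)/c(f')$ is large. From (1.1) one gets only $E(f)\le R/c(f)$. We show (Theorem 6.1) that

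$$(1.4)\qquad E(f)=\frac{\log_2R+O(\log\log R)}{c(f)}\qquad(R\to\infty).$$

Section 2 contains the definitions, and Section 3 describes the argument. The order bounds are proved in Sections 4 and 5 and applied to efficiency in Section 6.

## 2. BASIC CONCEPTS

Let $D$ be the set of real analytic functions $f$ on open intervals, each with a specified simple zero $\alpha_f$. We use the model of Colbrook [26], which includes the rational iterations of Kung and Traub.

An *iteration* $\varphi$ receives a real number $x$ and requests values $f^{(k)}(z)$ one at a time. The order $k\ge0$ and the real point $z$ of each request, the decision to stop, and the output $\varphi(f)(x)$ are arbitrary functions of $x$ and the earlier answers. Rules that are only partially defined are extended in any way that respects the numbers and kinds of evaluations allowed.

The *order* $p(\varphi)$ is the supremum of those $p$ such that, for every $f\in D$, the output is defined for all $x\ne\alpha_f$ near $\alpha_f$ and

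$$\varphi(f)(x)-\alpha_f=O(|x-\alpha_f|^p)\qquad(x\to\alpha_f).$$

Let $\Omega(a,b)$ be the set of iterations that always make at most $a$ requests with $k=0$ and at most $b$ with $k\ge1$. Then $P(a,b)$ is the supremum of $p(\varphi)$ over $\Omega(a,b)$, and $P_1(a,b)$ is the supremum over the members that use only $k\le1$.

Brent [75] proved that for every $m\ge1$ there is an iteration of order at least $2m$ that uses $f(x)$ and $m$ values of $f'$. We let it return $x$ when $f(x)=0$. For $b\ge a$, composing $a$ copies gives

$$(2.1)\qquad P(a,b)\ge P_1(a,b)\ge\bigl(2\lfloor b/a\rfloor\bigr)^a,$$

and for $b<a$ this is trivial.

**Orders of magnitude.** Let $K$ be the field of real sequences modulo a nonprincipal ultrafilter. It is a real closed field containing $\mathbb R$. Fix a positive infinitesimal $\varepsilon\in K$ and put

$$v(y)=\sup\{s\in\mathbb R:\ |y|\le\varepsilon^s\}\in[-\infty,\infty].$$

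Then $v(y+z)\ge\min(v(y),v(z))$, with equality if $v(y)\ne v(z)$. Also $v(yz)=v(y)+v(z)$ if one of the terms is finite.

The set $\mathcal O=\{v\ge0\}$ is a convex valuation ring with maximal ideal $\mathfrak m=\{v>0\}$. Its residue field contains $\mathbb R$. A bar denotes reduction modulo $\mathfrak m$. A polynomial over $\mathcal O$ is *primitive* if its reduction is nonzero. Polynomials have ordinary finite degree, and are differentiated and integrated formally.

An iteration can be run on a polynomial over $K$, by running it on each term of a representing sequence. Equal answers in $K$ lead to equal requests and outputs in $K$. Any finite list of equalities and inequalities that holds in $K$ holds simultaneously for some term of the representing sequences.

A *condition* is a pair $(z,k)$ with $z\in K$ and an integer $k\ge0$, its order. A polynomial $g$ *satisfies* it if $g^{(k)}(z)=0$. A request of infinitely large order has answer zero for every polynomial, and imposes no condition. In a finite set $\mathcal E$ of conditions, the *weight* $\operatorname{wt}(z,k)$ is 1 if $(z,i)\in\mathcal E$ for all $i<k$, and 2 otherwise. In particular, conditions of order zero have weight 1.

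Given a centre $\beta\in\mathcal O$, the *depth* of a point $z$, or of a condition at $z$, is $v(z-\beta)$. For real $s\ge0$ put

$$d_s(z)=\max\bigl(0,\min(v(z-\beta),s)\bigr).$$

Neither $d_s(z)$ nor the property of having depth greater than $s$ changes if $\beta$ is replaced by $\beta'$ with $v(\beta-\beta')>s$. A polynomial $g$ is *bounded at level* $s$ if $g(\beta+\varepsilon^s\tau)\in\mathcal O[\tau]$. At level 0 this means $g\in\mathcal O[t]$.

## 3. OUTLINE OF THE PROOF OF OPTIMAL ORDER

Suppose that a polynomial $g\in\mathcal O[t]$ gives the answer zero to all requests made so far, and that $v(g(\alpha))<U$ at the current zero $\alpha$ of $f$. By adding a small multiple of $g$ to $f$, we can move the zero by $\varepsilon^U$ without changing any answer. We do this before each evaluation of $f$, and once more when the output is known. Lemma 4.3 turns such a sequence of moves into a bound on the order. This adversary follows Colbrook [26], and the passage to a single analytic function goes back to Brent, Winograd and Wolfe [73].

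The new step is the construction of $g$. On a neighbourhood of $\alpha$ containing no point where $f$ was evaluated, the constant 1 satisfies every condition, however many derivatives were evaluated there. Lemma 4.2 extends such a local solution outwards, one scale at a time. The loss at each scale is governed by the degree of an interpolating polynomial. Birkhoff interpolation may be singular, but over the reals it becomes uniformly solvable once each derivative condition is doubled (Lemma 4.1). It follows that derivative evaluations made between two evaluations of $f$ contribute additively to the order.

This gives the constant 4 in (1.2), because a derivative value is counted twice before the next evaluation of $f$ and twice after it. For first derivatives, Lemma 5.1 shows that a suitable choice of the new zero reduces the total count from four to two. This gives (1.3).

## 4. OPTIMAL ORDER

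The solvability in the first lemma is a case of the theorem of Atkinson and Sharma [69]. We include the classical Budan–Fourier count because we also need a bound on the interpolant.

### Lemma 4.1

*Let $\mathcal E$ be a finite set of conditions at points of $\mathcal O$, of total weight $W$, and let $g\in\mathcal O[t]$. There are an integer $0\le N\le W$, which is not the order of any member of $\mathcal E$, and a polynomial $h\in\mathcal O[t]$ of degree less than $N$, such that*

$$h^{(k)}(z)=g^{(k)}(z)\quad\text{for all }(z,k)\in\mathcal E\text{ with }k<N.$$

### Proof

At each point $z$, go through the conditions of weight 2 in increasing order. Whenever $(z,k)$ is not yet in a pair, form the pair $(z,k),(z,k+1)$, adding its second member if necessary. We obtain a set $\mathcal E^*\supset\mathcal E$ with at most $W$ members. At each point its orders consist of an initial segment, possibly empty, and disjoint consecutive pairs.

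Let $N\ge0$ be the least integer such that at most $N$ members of $\mathcal E^*$ have order $\le N$. Then $N\le W$. For $i<N$, at least $i+1$ members have order $\le i$. Hence exactly $N$ members have order less than $N$, and none has order $N$.

Let $J\subset\mathcal O$ be an interval with all the points in its interior. Suppose a polynomial $F$ satisfies these $N$ conditions. We claim that

$$(4.1)\qquad F^{(i)}\text{ has a zero in }J\text{ for every }i<N.$$

Suppose that $F^{(i)}$ has none. Then no member of $\mathcal E^*$ has order $i$, so the members of order $\le i$ form initial segments and whole pairs, all of order less than $i$.

Consider the number of sign changes in $F(t),F'(t),\dots,F^{(i)}(t)$ as $t$ increases through a point of $J$. A maximal run of $\ell$ entries vanishing at that point lowers this number by $\ell$ if the run begins with $F$. Any other such run lowers it by $\ell$ if $\ell$ is even, and by $\ell\pm1$ if $\ell$ is odd, hence by at least $2\lfloor\ell/2\rfloor$. The total decrease on $J$ is therefore at least the number of members of order $\le i$, which is at least $i+1$. But there are never more than $i$ sign changes. This proves (4.1).

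By (4.1), no nonzero polynomial of degree less than $N$ satisfies the $N$ conditions. So there is a unique $h\in K[t]$ of degree less than $N$ for which $g-h$ satisfies them. Applying (4.1) to $g-h$, we find points $\xi_i\in\mathcal O$ with

$$h^{(i)}(\xi_i)=g^{(i)}(\xi_i)\in\mathcal O,\qquad i<N.$$

Downward induction on $i$ shows that every coefficient of $h$ lies in $\mathcal O$. ■

### Lemma 4.2

*Fix a centre $\beta\in\mathcal O$, a real $s\ge0$, an integer $r\ge0$ and a finite set $\mathcal E$ of conditions. Suppose that for each $i<r$ some member of $\mathcal E$ has order $i$ and depth at least $s$. Let $g_0$ be bounded at level $s$ and satisfy the members of depth greater than $s$. Then some $g\in\mathcal O[t]$ satisfies all of $\mathcal E$ and has*

$$(4.2)\qquad g^{(r)}(\beta)=\varepsilon^\lambda g_0^{(r)}(\beta),\qquad \lambda=\min(r,1)\,s+\sum_{(z,k)\in\mathcal E}\operatorname{wt}(z,k)\,d_s(z).$$

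### Proof

List $s$, $0$ and all the depths between them as $s=s_0>\dots>s_m=0$. We descend through these levels, starting from $g_0$. On reaching $\sigma=s_i$ we have a polynomial $g$ that is bounded at level $\sigma$ and satisfies the conditions of depth greater than $\sigma$. Use the coordinate $\tau=(t-\beta)/\varepsilon^\sigma$, and let $\tau_z$ be the coordinate of $z$.

**Step 1.** Put

$$Q(\tau)=\prod(1-\tau/\tau_z)^{k+1},\qquad H(\tau)=1-\prod\bigl(1-Q(\tau)/Q(\tau_z)\bigr)^{k+1}.$$

The first product is over the conditions $(z,k)$ of depth at most $\sigma$. The second is over those of depth greater than $\sigma$, together with $(\beta,r)$.

In the first product $1/\tau_z\in\mathcal O$. In the second $\tau_z\in\mathfrak m$, so $Q(\tau_z)\in1+\mathfrak m$. Thus $H\in\mathcal O[\tau]$. Moreover $Q$ divides $H$, and $H-1$ has a zero of multiplicity at least $k+1$ at each point of the second product. So $gH$ is bounded at level $\sigma$, satisfies all of $\mathcal E$, and has the same $r$th derivative at $\beta$ as $g$. If $\sigma=0$ we stop with this polynomial.

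**Step 2.** Let $W_i$ be the total weight of the conditions of depth at least $\sigma$. Apply Lemma 4.1 to $gH$, in the coordinate $\tau$, with these conditions and $(\beta,r)$. All the orders $0,\dots,r$ occur, so $N>r$. The resulting $h$ is bounded at level $\sigma$ and has the same $r$th derivative at $\beta$. It satisfies the members of $\mathcal E$ of depth at least $\sigma$: those of order less than $N$ by interpolation, and the rest because $\deg h<N$.

Since $\deg h\le W_i+\min(r,1)$, the polynomial

$$\varepsilon^{(s_i-s_{i+1})(W_i+\min(r,1))}\,h$$

is bounded at level $s_{i+1}$. It satisfies the conditions of depth greater than $s_{i+1}$, and we continue with it.

The exponents introduced in Step 2 add up to $\lambda$. ■

**The adversary.** Let $\varphi\in\Omega(a,b)$. By adding unused requests for $f(x)$, we may assume that it always requests exactly $a$ values of $f$.

A *position* consists of a real polynomial $f_0$, a real zero $\alpha_0$ of $f_0$, and a finite set $\mathcal F$ of conditions. These conditions are at real points other than $\alpha_0$, and have orders that $\varphi$ may request.

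Run $\varphi$ from $x=\alpha_0$, taking the answers from a current polynomial $f$, initially $f_0$. Let $y_1,\dots,y_a$ be the points at which $f$ is requested, and let $y_{a+1}$ be the output. *Block* $0$ consists of the derivative requests before $y_1$. For $1\le j\le a$, block $j$ consists of those between $y_j$ and $y_{j+1}$. Let $b_j$ be the size of block $j$, so that $\sum b_j\le b$. Call a polynomial *null* if it satisfies $\mathcal F$ and the conditions of all requests answered so far.

When $y_j$ has been named, and before it is answered, we make *move* $j$. We choose a real number $U_j>U_{j-1}$, where $U_0=0$ and $U_1=1$, and a null polynomial $g\in\mathcal O[t]$ with

$$(4.3)\qquad v(g(\alpha_{j-1}))<U_j.$$

For a real $\theta_j$ we put

$$\alpha_j=\alpha_{j-1}+\theta_j\varepsilon^{U_j},\qquad\text{and replace }f\text{ by }f-\frac{f(\alpha_j)}{g(\alpha_j)}\,g.$$

Before the replacement, $v(f(\alpha_j))\ge U_j$ and $v(g(\alpha_j))=v(g(\alpha_{j-1}))<U_j$. So the correction has coefficients in $\mathfrak m$. The new $f$ vanishes at $\alpha_j$ and gives the same earlier answers.

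We always choose $\theta_j$ so that $x$ and all points named so far, including $y_j$, have depth at most $U_j$ from $\alpha_j$. Each point excludes at most one value of $\theta_j$. Later moves leave these depths unchanged. Hence, with centre $\alpha_j$,

$$(4.4)\qquad y_i\text{ and the points of block }i-1\text{ have depth at most }U_i\quad(1\le i\le j),$$

and the points of $\mathcal F$ have depth 0.

Move 1 is always possible. Before it, every condition of positive depth has positive order. Lemma 4.2 with $s=r=0$ and $g_0=1$ therefore gives a null $g$ with $g(\alpha_0)=1$.

### Lemma 4.3

*If from every position the moves $1,\dots,a+1$ can be made with $U_{a+1}<p$, then $p(\varphi)\le p$.*

### Proof

After the last move, $f-f_0$ has infinitesimal coefficients and satisfies $\mathcal F$. The zero $\alpha_{a+1}$ differs from $x$, from the points of $\mathcal F$, and from all requested points. Also

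$$v(x-\alpha_{a+1})\ge1,\qquad v(\varphi(f)(x)-\alpha_{a+1})\le U_{a+1}<p.$$

Thus $|\varphi(f)(x)-\alpha_{a+1}|/|x-\alpha_{a+1}|^p$ is infinitely large. Passing to a term of the representing sequences gives a real polynomial and a real zero with the same properties, with "infinitesimal" and "infinitely large" replaced by any prescribed real bounds. Adding the requests of that run to $\mathcal F$ gives a new position.

Start from $F_0(t)=t$, $\rho_0=0$, $\mathcal F=\emptyset$, and repeat this construction. We get real polynomials $F_m$ with zeros $\rho_m$ such that $|F_m-F_{m-1}|<\delta_m$ on the complex disc $|t|\le m+1$, $|\rho_m-\rho_{m-1}|<\delta_m$, and, with $x_m=\rho_{m-1}$,

$$(4.5)\qquad 0<m\,|x_m-\rho_m|^p<|\varphi(F_m)(x_m)-\rho_m|.$$

Each $\delta_m>0$ may be chosen after the earlier rounds. Take $\delta_m\le4^{-m}$, decreasing so quickly that (4.5) remains true for every $m$ when $\rho_m$ is replaced by $\rho=\lim\rho_m$.

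The limit $F=\lim F_m$ is entire and vanishes at $\rho\in(-1,1)$. By Cauchy's estimate, $|F'-1|\le1/3$ on $[-1,1]$, so this zero is simple. All corrections after round $m$ preserve the answers of that round. Hence $\varphi(F)(x_m)=\varphi(F_m)(x_m)$. Since $x_m\to\rho$, the estimate of order $p$ fails for $F$. ■

We can now prove the main bound for arbitrary derivatives.

### Theorem 4.1

*If $a\ge1$ and $\varphi\in\Omega(a,b)$, then*

$$p(\varphi)\le(4b/a+2)^a.$$

*Consequently $P(a,b)=\Theta(b^a)$ for fixed $a$ as $b\to\infty$.*

### Proof

Suppose move $j\le a$ has been made and block $j$ has been answered. With centre $\alpha_j$, no condition of order zero has depth greater than $U_j$. Apply Lemma 4.2 with $s=U_j$, $r=0$ and $g_0=1$. By (4.4) we get a null $g\in\mathcal O[t]$ with

$$v(g(\alpha_j))\le S_j+2b_jU_j,\qquad S_j=\sum_{i=1}^j(1+2b_{i-1})U_i.$$

Fix $\delta>0$. Move $j+1$ is possible with $U_{j+1}=S_j+2b_jU_j+\delta$. Since $S_{j-1}\le U_j$ and $U_j\ge1$,

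$$U_{j+1}\le(2+2b_{j-1}+2b_j+\delta)\,U_j.$$

These $a$ factors have sum at most $2a+4b+a\delta$. By the inequality of the arithmetic and geometric means, $U_{a+1}\le(4b/a+2+\delta)^a$. Since $\delta$ is arbitrary, Lemma 4.3 gives the bound. The last statement follows from (2.1). ■

**Remark.** For $a=1$ the proof gives $U_2\le2b+1+\delta$, so $2b\le P(1,b)\le2b+1$. For $a=0$ only move 1 is made, and $p(\varphi)\le1$.

### Theorem 4.2

*Fix $a\ge k\ge1$. Among the members of $\Omega(a,b)$ whose derivative requests all have order at least $k$, the optimal order is $\Theta(b^{\lfloor a/k\rfloor})$ as $b\to\infty$.*

### Proof

Put $U_i=0$ for $i\le0$. After block $j\geq1$, take the centre $\alpha_j$ and the level $s=U_{j-k+1}$. By (4.4), at most $k-1$ of the points $y_1,\dots,y_j$ have depth greater than $s$. Let $g_0$ be the product of $(t-y)/\varepsilon^s$ over these points $y$. It is bounded at level $s$, and it satisfies all derivative conditions because its degree is less than $k$.

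Lemma 4.2 with $r=0$ gives a null $g\in\mathcal O[t]$ with $v(g(\alpha_j))\le U_1+\dots+U_j+2bs$. We may therefore take

$$U_{j+1}=U_1+\dots+U_j+2bU_{j-k+1}+1.$$

By induction $U_{j+1}=O(b^{\lfloor j/k\rfloor})$, and Lemma 4.3 gives the upper bound.

For the lower bound let $m\ge1$. If $f(x)=0$, return $x$. Otherwise evaluate $f$ at $x+if(x)$ for $0\le i<k$, and $f^{(k)}$ at $x+if(x)$ for $0\le i<m$. Interpolating $f^{(k)}$ and integrating $k$ times gives a polynomial $h$ of degree less than $k+m$ that matches all these values.

Put $\eta=|x-\alpha_f|$. By Rolle's theorem, each derivative of $f-h$ of order less than $k+m$ vanishes within $O(\eta)$ of $\alpha_f$. Hence

$$(4.6)\qquad (f-h)^{(i)}(t)=O(\eta^{k+m-i})\quad\text{for }|t-\alpha_f|\le3\eta,\quad 0\le i\le k+m.$$

So the real zero of $h$ nearest to $x$ is $\alpha_f+O(\eta^{k+m})$. Compose $\lfloor a/k\rfloor$ copies of this iteration, sharing the $b$ derivative evaluations as equally as possible. ■

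## 5. OPTIMAL ORDER WITH FIRST DERIVATIVES

When the only derivative is $f'$, a null polynomial is an integral of a polynomial that vanishes at the derivative points. We must prevent excessive cancellation in such an integral, although the factor $W$ coming from earlier requests may change sign. The next lemma does this. Its use of a Wronskian is modelled on the known proof of the strong Lefschetz property in two variables.

### Lemma 5.1

*Let $W\in\mathcal O[\tau]$ be primitive, let $y\in K$, and let $A,B\ge0$ be integers. For all but finitely many real $\theta$ the following holds. If $Y\in\mathcal O[\tau]$ is primitive, $\deg Y\le A+B$, and $(\tau-\theta)^B$ divides $\bar Y$, then there is $q\in\mathcal O[\tau]$ with $\deg q\le A$ and*

$$v\Bigl(\int_y^\theta WYq\,d\tau\Bigr)\le0.$$

### Proof

Let $\Pi_d$ be the module of polynomials over $\mathcal O$ of degree at most $d$, and put $\Lambda(u)=\int_y^0Wu\,d\tau$. Consider the $K$-valued pairing $\Lambda(uq)$ on $\Pi_{A+B}\times\Pi_A$. Elimination with pivots of largest absolute value gives $\mathcal O$-bases $e_0,\dots,e_{A+B}$ and $q_0,\dots,q_A$ with $\Lambda(e_iq_j)=0$ for $i\ne j$.

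Let $I=\{i\le A:\Lambda(e_iq_i)\in\mathcal O\}$. Let $X$ be spanned over $\mathcal O$ by the $q_i$ with $i\in I$, and $Z$ by the $e_i$ with $i\in I$ or $i>A$. Their reductions have dimensions $|I|$ and $|I|+B$. The diagonal form gives two facts.

(i) If $q\in X$ and $u\in\Pi_{A+B}$, then $\Lambda(uq)\in\mathcal O$.

(ii) If $u\in\Pi_{A+B}$ and $\Lambda(uq)\in\mathcal O$ for all $q\in\Pi_A$, then $\bar u\in\bar Z$. Indeed, for $i\le A$ outside $I$, the coefficient of $e_i$ in $u$ must lie in $\mathfrak m$.

For $u\in X$ and $q\in\Pi_A$, fact (i) gives $\Lambda(u\cdot(\tau-\theta)^Bq)\in\mathcal O$. Hence $(\tau-\theta)^B\bar X\subset\bar Z$ by (ii).

The Wronskian of $\bar Z$ is a nonzero polynomial, because the residue field has characteristic zero. Exclude its zeros. For the remaining $\theta$, divisibility by $(\tau-\theta)^B$ imposes $B$ independent conditions on $\bar Z$. Comparing dimensions gives

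$$(5.1)\qquad \{u\in\bar Z:\ (\tau-\theta)^B\text{ divides }u\}=(\tau-\theta)^B\bar X.$$

By (i), the bilinear form

$$\Phi_\theta(u,q)=\Lambda\bigl((\tau-\theta)^Buq\bigr)+\int_0^\theta W(\tau)(\tau-\theta)^Buq\,d\tau$$

takes values in $\mathcal O$ on $X\times X$. It therefore reduces to a form $\bar\Phi_\theta$ on $\bar X$.

Choose a basis of $\bar X$ consisting of monic polynomials of distinct degrees $n_i$. Let $\bar W$ have degree $w$ and leading coefficient $\gamma$. The entries of the matrix of $\bar\Phi_\theta$ are polynomials in $\theta$, to which $\Lambda$ contributes degree at most $B$. So the $(i,j)$ entry has leading term

$$(-1)^B\gamma\,\theta^{w+B+1+n_i+n_j}\int_0^1\tau^{w+n_i+n_j}(1-\tau)^B\,d\tau.$$

The integrals form a positive definite rational Gram matrix. Hence $\det\bar\Phi_\theta$ is a nonzero polynomial in $\theta$. Exclude its zeros too. (Empty determinants equal 1.)

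Now suppose that $\theta$ is not excluded and that the conclusion fails for $Y$. Then $\int_y^\theta WYq\,d\tau\in\mathfrak m$ for all $q\in\Pi_A$. The integral from $0$ to $\theta$ lies in $\mathcal O$, so $\Lambda(Yq)\in\mathcal O$. By (ii) and (5.1), $\bar Y=(\tau-\theta)^B\bar u$ for some $u\in X$ with $\bar u\ne0$.

The polynomial $Y-(\tau-\theta)^Bu$ has coefficients in $\mathfrak m$. By (i), for every $q\in X$,

$$\Phi_\theta(u,q)\equiv\int_y^\theta WYq\,d\tau\equiv0\pmod{\mathfrak m}.$$

This contradicts $\det\bar\Phi_\theta\ne0$. ■

### Theorem 5.1

*If $a\ge1$ and $\varphi\in\Omega(a,b)$ evaluates only $f$ and $f'$, then*

$$p(\varphi)\le(2b/a+6)^a.$$

*Consequently, for fixed $a$ and $b\to\infty$,*

$$P_1(a,b)=(2b/a)^a+O(b^{a-1}).$$

### Proof

We use the adversary of Section 4. Let $B_j$ be the number of requests in block $j$ whose points have depth greater than $U_j$ from $\alpha_j$, and let $A_j=b_j-B_j$. Put $T_0=0$ and, for $j\geq 1$,

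$$T_j=U_1+\dots+U_j,\qquad V_j=U_j+2T_{j-1}.$$

We shall show that for $1\le j\le a$, and a suitable choice of $\theta_j$, move $j+1$ is possible with

$$(5.2)\qquad U_{j+1}=(m_j+4)V_j,\qquad m_j=B_{j-1}+2A_j+B_j.$$

This will prove the theorem. Indeed $V_1=1$ and

$$V_{j+1}=U_{j+1}+2U_j+2T_{j-1}\le(m_j+6)V_j,$$

while $\sum m_j\le2b$. Hence

$$U_{a+1}<V_{a+1}\le\prod_{j=1}^a(m_j+6)\le(2b/a+6)^a,$$

and Lemma 4.3 and (2.1) apply.

We first bound the contribution of earlier derivative points. Let $\Delta_j$ be the sum of $d_{U_j}(z)$, with centre $\alpha_j$, over the requests in blocks $0,\dots,j$. Thus $\Delta_0=0$. By (4.4), exactly $B_{j-1}$ requests in blocks $0,\dots,j-1$ have depth greater than $U_{j-1}$ from $\alpha_{j-1}$. The others keep their depths in move $j$. So

$$\Delta_j\le\Delta_{j-1}+(B_{j-1}+b_j)U_j\le\Delta_{j-1}+m_jU_j.$$

By induction, the choice (5.2) ensures that

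$$(5.3)\qquad \Delta_{j-1}\le U_j.$$

Now suppose that $y_j$ has been named and that $\theta_j$ is to be chosen. Write $s=U_{j-1}$ and $U=U_j$, and note that $s\le T_{j-1}$. The *function points* are $y_1,\dots,y_j$ and the points of the conditions of order zero in $\mathcal F$. The *old derivative points* are those of blocks $0,\dots,j-1$ and of the conditions of order one in $\mathcal F$.

**Case 1:** $v(y_j-\alpha_{j-1})\le s$.

Make any permitted choice of $\theta_j$. All function points have depth at most $s$ from $\alpha_j$. After block $j$, apply Lemma 4.2 at level $s$ with $r=0$ and $g_0=1$. It gives a null $g\in\mathcal O[t]$ with

$$v(g(\alpha_j))\le T_{j-1}+s+2\Delta_{j-1}+2b_js\le(2m_j+2)T_{j-1}+2U<U_{j+1}.$$

**Case 2:** $v(y_j-\alpha_{j-1})>s$.

For each $N\le2b$ we first construct a polynomial $\omega_N\in\mathcal O[t]$ that vanishes at the old derivative points and has

$$(5.4)\qquad \int_{y_j}^{y}\omega_Nu\,dt=0\quad\text{for every function point }y\text{ and every }u\text{ with }\deg u\le N.$$

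Choose a centre $\beta=\alpha_{j-1}+\theta'\varepsilon^U$, with $\theta'$ real, from which all old derivative points have depth at most $U$. Let $\mathcal E$ consist of the conditions $(y,0),\dots,(y,N)$ at each function point and $(z,N+1)$ at each old derivative point. The former have weight 1.

Let $G_0$ be the $(N+1)$-fold integral from $y_j$ of

$$\varepsilon^{-(N+1+B_{j-1})s}\prod(t-z),$$

where the product is over the $B_{j-1}$ old derivative requests of depth greater than $s$. Then $G_0$ is bounded at level $s$. It satisfies the members of $\mathcal E$ of depth greater than $s$, because $y_j$ is the only function point of such depth.

Lemma 4.2 with $r=N+1$ gives $G\in\mathcal O[t]$ satisfying $\mathcal E$. Put $\omega_N=G^{(N+1)}$. Integration by parts gives (5.4). By (4.2), (4.4) and (5.3),

$$(5.5)\qquad\begin{aligned}v(\omega_N(\beta))&\le B_{j-1}U-(N+1+B_{j-1})s+s+(N+1)(s+T_{j-1})+2\Delta_{j-1}\\&\le(B_{j-1}+2)U+(N+2)T_{j-1}.\end{aligned}$$

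In the coordinate $\tau=(t-\alpha_{j-1})/\varepsilon^U$, write $\omega_N(t)=c_NW_N(\tau)$ with $W_N$ primitive. Then $0\le v(c_N)\le v(\omega_N(\beta))$.

For each pair $A,B$ with $A+B\le b$, apply Lemma 5.1 to $W_{2(A+B)}$, with lower limit $(y_j-\alpha_{j-1})/\varepsilon^U$. Choose a permitted $\theta_j$ outside all the exceptional sets. This choice does not depend on block $j$.

Now let block $j$ be answered, and put $N=2b_j$. For each of its requests, at a point $z$ with coordinate $\tau_z$, define

$$\ell_z(t)=\frac{t-z}{\max(1,|z-\alpha_j|)},\qquad Y_z(\tau)=\frac{\tau-\tau_z}{\max(1,|\tau_z-\theta_j|)}.$$

Then $\ell_z\in\mathcal O[t]$, the polynomial $Y_z$ is primitive, and $\ell_z(t)=\mu_zY_z(\tau)$ with $\varepsilon^U\le\mu_z\le1$. If $z$ has depth greater than $U$ from $\alpha_j$, then $\bar Y_z=\tau-\theta_j$.

Thus $Y=\prod Y_z$ meets the hypotheses of Lemma 5.1 with $A=A_j$ and $B=B_j$. Take the polynomial $q$ supplied by that lemma and put

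$$g(t)=\varepsilon^{A_jU}\int_{y_j}^t\omega_N(\xi)\prod_z\ell_z(\xi)\;q\Bigl(\frac{\xi-\alpha_{j-1}}{\varepsilon^U}\Bigr)\,d\xi.$$

Since $\deg q\le A_j$ and $y_j\in\mathcal O$, we have $g\in\mathcal O[t]$. Its derivative vanishes at all old and new derivative points. By (5.4) it vanishes at all function points, because $b_j+A_j\le N$. So $g$ is null.

Changing to the coordinate $\tau$ and using (5.5), we obtain

$$\begin{aligned}v(g(\alpha_j))&\le A_jU+U+v(c_N)+b_jU\\&\le(m_j+3)U+(2b_j+2)T_{j-1}\le(m_j+3)V_j<U_{j+1}.\end{aligned}$$

In both cases (4.3) holds for move $j+1$. ■

## 6. OPTIMAL EFFICIENCY

In this section we consider iterations of order greater than 1 with a fixed list $k_1,\dots,k_n$ of derivative orders. An arithmetic operation costs one unit, and $\chi(\varphi)\ge0$ is the cost of all work other than evaluations. The efficiency measure of Kung and Traub [73] is

$$e(\varphi,f)=\frac{\log_2p(\varphi)}{\sum_ic(f^{(k_i)})+\chi(\varphi)}.$$

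Let $E(f)$ be its supremum over all such iterations and all $n$.

### Theorem 6.1

*Suppose that $1\le c(f')\le c(f^{(k)})$ for all $k\ge1$, and that $R=c(f)/c(f')\ge16$. Put $L=\log_2R$. There is an absolute constant $C$ such that*

$$L-3\log_2L-C\le c(f)\,E(f)\le L-\log_2L+3.$$

*The lower bound holds already for rational iterations that evaluate only $f$ and $f'$.*

### Proof

Let $\varphi$ use $a$ values of $f$ and $b$ values of derivatives. By the remark after Theorem 4.1, $a\ge1$. Write $b/a=\mu R/L$, and put $M=L-\log_2L$. Since $L\ge4$, we have $M\ge L/2$. Theorem 4.1 gives

$$c(f)\,e(\varphi,f)\le\frac{\log_2(2+4\mu R/L)}{1+\mu/L}\le\frac{M+\log_2(2+4\mu)}{1+\mu/L}.$$

For $\mu\ge0$ we have $\log_2(2+4\mu)\le3+\mu/2\le3+M\mu/L$. The right side is therefore at most $M+3$.

For the lower bound, use the interpolant $h$ from the proof of Theorem 4.2 with $k=1$ and $m\ge2$. In place of its exact zero, take the result of $\lceil\log_2(m+1)\rceil$ Newton steps on $h$, starting at $x$. By (4.6) this is a rational iteration of order at least $m+1$. It uses one value of $f$ and $m$ values of $f'$.

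Interpolation at $m$ distinct points takes $O(m\log^2m)$ arithmetic operations (Borodin and Moenck [74]), and the Newton steps take $O(m\log m)$. Choose $m=\lceil R/L^3\rceil+1$. Since $c(f)\ge R$, the total cost is

$$c(f)+m\,c(f')+O(m\log^2m)=c(f)\bigl(1+O(1/L)\bigr).$$

As $\log_2(m+1)\ge L-3\log_2L$, the lower bound follows. ■

## BIBLIOGRAPHY

Atkinson and Sharma [69] Atkinson, K. and Sharma, A., A Partial Characterization of Poised Hermite–Birkhoff Interpolation Problems. *SIAM J. Numer. Anal.* 6 (1969), 230–235.

Borodin and Moenck [74] Borodin, A. and Moenck, R., Fast Modular Transforms. *J. Comput. System Sci.* 8 (1974), 366–386.

Brent [75] Brent, R. P., Some High-Order Zero-Finding Methods Using Almost Orthogonal Polynomials. *J. Austral. Math. Soc. Ser. B* 19 (1975), 1–29.

Brent [76] Brent, R. P., A Class of Optimal-Order Zero-Finding Methods Using Derivative Evaluations. In *Analytic Computational Complexity*, edited by J. F. Traub, Academic Press, 1976.

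Brent, Winograd and Wolfe [73] Brent, R., Winograd, S. and Wolfe, P., Optimal Iterative Processes for Root-Finding. *Numer. Math.* 20 (1973), 327–341.

Castro Marín [26] Castro Marín, R. A., Proof of the Cordero–Torregrosa Conjecture for Methods with Arbitrary Rules and Its Refinement under Paired Function and Jacobian Evaluations. arXiv:2611.08801, 2026.

Colbrook [26] Colbrook, M. J., Adversarial Wronskians: A Proof of the Kung–Traub Conjecture. arXiv:2610.40660, 2026.

Kung and Traub [73] Kung, H. T. and Traub, J. F., Optimal Order and Efficiency for Iterations with Two Evaluations. Carnegie-Mellon University report, 1973. Also *SIAM J. Numer. Anal.* 13 (1976), 84–99.

Kung and Traub [74] Kung, H. T. and Traub, J. F., Optimal Order of One-Point and Multipoint Iteration. *J. ACM* 21 (1974), 643–651.

Meersman [76] Meersman, R., Optimal Use of Information in Certain Iterative Processes. In *Analytic Computational Complexity*, edited by J. F. Traub, Academic Press, 1976.

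Wasilkowski [81] Wasilkowski, G. W., $n$-Evaluation Conjecture for Multipoint Iterations for the Solution of Scalar Nonlinear Equations. *J. ACM* 28 (1981).

Woźniakowski [76] Woźniakowski, H., Maximal Order of Multipoint Iterations Using $n$ Evaluations. In *Analytic Computational Complexity*, edited by J. F. Traub, Academic Press, 1976.
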